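# How the Boundary Limits Small-Loss Bounds in Exp-Concave Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with nonnegative 1-exp-concave losses on a $d$-dimensional convex body. The learner knows the horizon $T$, a bound $L\ge1$ on the competitor's loss, a gradient bound $G\ge1$, and a smoothness (self-bounding) constant $H\ge1$. The last two may be infinite. Let $\Gamma=\max\{1,\min\{G,T/L^2,\sqrt{H/L}\}\}$. For $L\ge\ln^2\Gamma$, we determine the full-information minimax regret up to an additive constant that depends only on the body. It equals $d\ln\min\{L,\sqrt T,\sqrt{HL}\}$ plus a boundary term, which is a metric entropy in the Hilbert geometry of the body. On a Euclidean ball with $d\ge2$, this term is $\frac{d-1}{2}\ln\Gamma$. On a polytope it is $d\ln\ln(e\Gamma)$, and there the formula holds for all $L$ above a constant. Hence exp-concavity alone gives a horizon-free small-loss bound on no convex body. On the ball, regret of order $\ln\min\{T,G,H\}$ is unavoidable even when the competitor has zero loss.

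## 1 Introduction

Exp-concave losses in $d$ dimensions can be learned with regret $O(d\ln T)$, and exponential weighting achieves this without any assumption on the gradients [Hazan et al., 2007]. Orabona, Cesa-Bianchi and Gentile [2012] showed that the horizon can be replaced by the competitor's loss $L$, provided the gradients are bounded by $G$ and the losses are $H$-smooth. On the unit ball, their bound for the Online Newton Step (ONS) is of order $dG\ln(eHL)$. Later adaptive methods use this bound as a building block [Yang et al., 2024].

Removing $T$ thus brings in two constants that exponential weighting did not need. We ask how much of that dependence is necessary. The answer depends on the shape of the decision set. Define
$$
\Lambda=\min\big\{L,\sqrt T,\sqrt{HL}\big\},\qquad
\Gamma=\max\Big\{1,\ \min\big\{G,\ T/L^2,\ \sqrt{H/L}\big\}\Big\}. \tag{1}
$$
We prove that for $G,H\ge1$ and $L\ge\max\{1,\ln^2\Gamma\}$, the minimax regret on any convex body is
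$$
d\ln\Lambda+\ln M(1/\Gamma)+O(1).
$$
Here $M(\varepsilon)$ is a packing number, in the Hilbert geometry of the body, of the points at relative depth about $\varepsilon$ or more. The $O(1)$ term does not depend on $L,T,G,H$. The upper bound uses full information and known parameters, and its algorithm is not meant to be efficient.

On the unit ball with $d\ge2$, the formula reads
$$
d\ln\Lambda+\tfrac{d-1}{2}\ln\Gamma+O(1).
$$
So the factor $G$ of ONS can be reduced to an additive $\frac{d-1}2\ln G$, and no further when $T$ and $H$ are large. If $G=H=\infty$ and $\ln^2T\le L\le\sqrt T$, the regret is $\frac{d-1}{2}\ln T+\ln L+O(1)$, against $\frac d2\ln T+O(1)$ for larger $L$. A small loss in this range saves at most one of the $d$ dimensions. On polytopes the boundary term is only $d\ln\ln(e\Gamma)$, but it is already present when $L$ is a sufficiently large constant.

The reason is that an exp-concave loss can be steep only near the boundary. There, an adversary can run a statistical experiment whose informative outcomes are rare. Rare outcomes normally cost the competitor a large loss. Concavity lets the adversary cut off each likelihood just above its value at the competitor, which removes most of the cost and keeps the information.

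Two lines of work are closest to ours. Tsai et al. [2023] drop the gradient and smoothness assumptions for portfolio losses on the simplex, and obtain regret $O(\sqrt{dL}\ln T+d\ln^2T)$ with an efficient algorithm. In fixed dimension, our upper bound on the simplex is at most $d\ln L+d\ln\ln(eT)+O(1)$ for $L\ge1$, and it covers all nonnegative 1-exp-concave losses. Sakaue [2026] proves small-loss bounds for convex losses without smoothness. Our Lemma 2 implies a bound of that kind, and we claim no novelty for that consequence.

The geometric quantities we use are well studied [Abdelkader and Mount, 2018, Vernicos and Walsh, 2021]. To our knowledge, their role in the minimax regret is new.

## 2 Definitions

Let $B$ be the Euclidean unit ball of $\mathbb R^d$, and let $S$ be a compact convex set with $B\subseteq S\subseteq\rho B$. Unless stated otherwise, constants $C$ and those hidden in $O(\cdot)$ depend only on $d$ and $\rho$.

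Fix $G,H\in[1,\infty]$. A differentiable loss $\ell:S\to[0,\infty)$ is *admissible* if $e^{-\ell}$ is concave and
$$
\|\nabla\ell(w)\|\le G,\qquad \|\nabla\ell(w)\|^2\le4H\ell(w)\qquad\text{for all }w\in S.
$$
An infinite constant makes its condition void. The second condition is the definition of smoothness in Orabona et al. [2012], following Srebro et al. [2010].

In round $t$, the learner plays $w_t\in S$ and then observes an admissible function $\ell_t$. Let
$$
L_T^*=\min_{u\in S}\sum_{t=1}^T\ell_t(u),\qquad R_T=\sum_{t=1}^T\ell_t(w_t)-L_T^*.
$$
Thus $L_T^*$ is measured with the same losses that satisfy the smoothness condition, without a further shift. The minimax regret $\mathcal R=\mathcal R_S(L,T,G,H)$ is the infimum over learners of the supremum of $R_T$ over sequences with $L_T^*\le L$. By convexity, a randomized learner can be replaced by its mean, so we consider deterministic learners.

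The normalization is only a choice of units. For $\mu$-exp-concave losses on the dilated set $US$, replace $(L,G,H)$ by $(\mu L,\mu UG,\mu U^2H)$ and divide the regret by $\mu$.

For $L\ge1$ we write $\varepsilon=1/\Gamma$. Separating the cases $\Lambda=L$ and $\Lambda<L$ in (1) gives
$$
\varepsilon=\max\Big\{\frac1G,\ \frac{\Lambda^2}{T},\ \frac{\Lambda}{\sqrt{HL}}\Big\}\le1. \tag{2}
$$
Also $\Lambda\ge1$, and $\Gamma=1$ whenever $\Lambda<L$.

Let $\mathcal A$ be the set of affine functions $g$ with $g(0)=1$ and $g\ge0$ on $S$. Each has $\|\nabla g\|\le1$, and hence $g\le1+\rho$ on $S$. A point lies in $S$ if and only if every $g\in\mathcal A$ is nonnegative there. For $\eta>0$, define a metric on $S$ by
$$
D_\eta(x,y)=\max_{g\in\mathcal A}\left|\ln\frac{g(x)+\eta}{g(y)+\eta}\right|.
$$
Writing the logarithm as the integral of $1/(z+\eta)$ shows that
$$
D_{\eta'}\le D_\eta\le(\eta'/\eta)\,D_{\eta'}\qquad\text{for }\eta\le\eta'. \tag{3}
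$$
Since $g(x/(1+\eta))=(g(x)+\eta)/(1+\eta)$, the number $D_\eta(x,y)$ is the Thompson distance in $S$ between $x/(1+\eta)$ and $y/(1+\eta)$. It lies between their Hilbert distance and twice that distance.

A set is $\delta$-*separated* if its pairwise distances are at least $\delta$. We let $M(\varepsilon)$ be the largest size of a 1-separated subset of $(S,D_\varepsilon)$.

Finally, every compact set $V$ spanning $\mathbb R^d$ contains a *spanner* $v_1,\dots,v_d$, which satisfies
$$
\max_{v\in V}|v^\top x|\le d\max_i|v_i^\top x|\qquad\text{for all }x. \tag{4}
$$
To find one, maximize $|\det(v_1,\dots,v_d)|$ and apply Cramer's rule [Awerbuch and Kleinberg, 2008].

## 3 Upper bound

We cover $S$ by cells, run one learner in each cell, and aggregate the learners. The cells are small enough that the learner in the competitor's cell has constant regret. They come from the following lemma, proved in the Appendix.

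**Lemma 1.** *For $0<\delta\le1$, the set $S$ is a union of at most $CM(\varepsilon)\delta^{-d}$ convex bodies $P$, each satisfying*
$$
\big|\sqrt{g(x)}-\sqrt{g(y)}\big|\le\delta\sqrt{g(w)+\varepsilon}\qquad\text{for all }g\in\mathcal A\text{ and }x,y,w\in P. \tag{5}
$$

Applying (5) to $g(x)=1-v^\top x/\rho$ with $\|v\|=1$ shows that each cell has diameter at most $5\rho\delta$.

### 3.1 Learning within a cell

With nonnegative losses, the regret of a round is at most the learner's loss in that round. We therefore use a linear game with capped regret. The proof combines a separate potential for each scale [Liu et al., 2021], prediction with the mean of a log-concave density [Paes Leme et al., 2022], and the exponential tilting behind the entropic barrier [Bubeck and Eldan, 2015].

**Lemma 2.** *Let $P\subset\mathbb R^d$ be a convex body. In each of $T$ rounds, a learner picks $w_t\in P$. It then receives a vector $\gamma_t$ of width $b_t=\max_{x,y\in P}\gamma_t^\top(x-y)\le1$ and a cap $c_t\in[0,b_t]$. There are a strategy and an absolute constant $C_0$ such that, for all $u\in P$,*
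$$
\sum_{t=1}^T\min\{c_t,\ \gamma_t^\top(w_t-u)\}\le C_0\Big(d+\sum_{t=1}^Tb_tc_t\Big).
$$

*Proof.* Translate $P$ so that its centroid is the origin. Ignore the rounds with $c_t\le1/T$, which contribute at most 1 in total. Every other round has a *level* $j\in\{0,\dots,\lfloor\log_2T\rfloor\}$, defined by $2^{-j-1}b_t<c_t\le2^{-j}b_t$. For such a round, put
$$
a_t=2^{-j}b_t,\qquad r_t(x)=\gamma_t^\top(w_t-x),\qquad s_t(x)=\min\{2a_t,r_t(x)\}.
$$
Let $F_{j,t}$ be the sum of the functions $s_k$ over the rounds $k<t$ of level $j$. It is concave. With $\pi$ the uniform distribution on $2P$, define
$$
\Psi_{j,t}(w)=\min_{\theta\in\mathbb R^d}\ 2^{-j}\ln\int\exp\Big(2^j\big(F_{j,t}(x)+\theta^\top(x-w)\big)\Big)\,d\pi(x).
$$
By the standard duality for exponential families, $\Psi_{j,t}$ is concave and differentiable on the interior of $2P$, which contains $P$. The minimizer $\theta$ equals $-\nabla\Psi_{j,t}(w)$, and the density proportional to the corresponding integrand has mean $w$.

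The learner plays a maximizer $w_t$ of $\sum_j\Psi_{j,t}$ over $P$. Let $V_t$ be the maximum value. Taking $\theta=0$ gives $V_1\le0$.

Consider a round of level $j$. Let $X$ have the above density for $w=w_t$. This density is log-concave, so $Z=2^jr_t(X)$ is log-concave with mean zero. Using the same $\theta$ in the definition of $\Psi_{j,t+1}$ gives
$$
\Psi_{j,t+1}(w)\le\Psi_{j,t}(w_t)+\nabla\Psi_{j,t}(w_t)^\top(w-w_t)+2^{-j}\ln\mathbb E\,e^{\min\{2b_t,Z\}}.
$$
The potentials of the other levels are unchanged and lie below their tangent planes at $w_t$. By optimality of $w_t$, the sum of all the linear terms is nonpositive on $P$. Lemma 6 in the Appendix then yields
$$
V_{t+1}-V_t\le4C_12^{-j}b_t^2\le8C_1b_tc_t,
$$
where $C_1$ is an absolute constant.

To bound $V_{T+1}$ from below, let $Y$ be uniform on $u+2^{-j}P\subseteq2P$. This set has $\pi$-measure $2^{-(j+1)d}$, and $\mathbb EY=u$. Restricting the integral to it and applying Jensen's inequality gives
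$$
\Psi_{j,T+1}(u)\ge\mathbb EF_{j,T+1}(Y)-2^{-j}(j+1)d\ln2.
$$
In a round of level $j$ we have $|r_t(Y)-r_t(u)|\le a_t$, so
$$
s_t(Y)\ge\min\{a_t,r_t(u)\}+r_t(Y)-r_t(u).
$$
Thus $\mathbb Es_t(Y)\ge\min\{c_t,r_t(u)\}$. Summing over the levels, the left-hand side of the lemma is at most $1+4d\ln2+8C_1\sum_tb_tc_t$. □

### 3.2 Aggregating the cells

Let $\kappa>0$ be a sufficiently small constant depending on $d$ and $\rho$.

**Algorithm 1** (Aggregation over cells)

1. Take the cells of Lemma 1 with $\delta=\kappa/\Lambda$, and replace each cell $P$ by $P/(1+1/T)$. Start a copy of the strategy of Lemma 2 in each cell.
2. In round $t$, play the weighted mean of the copies' proposals. The weight of a copy is proportional to $e^{-\text{(its past loss)}}$.
3. For each copy, with proposal $w$, compute $l=\ell_t(w)$, $\gamma=\nabla\ell_t(w)$, $m=1+\gamma^\top w$, and the width $b$ of $\gamma$ on its cell.
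4. Set $c=b$ if $\varepsilon m>1+\rho$ and $\varepsilon=\Lambda^2/T$. Otherwise set $c=\min\{b,l\}$.
5. Pass $(\gamma,c)$ to the copy if $b\le1$, and pass $(0,0)$ otherwise.

**Theorem 1.** *For all $L\ge1$, $T\ge1$ and $G,H\in[1,\infty]$,*
$$
\mathcal R\le d\ln\Lambda+\ln M(\varepsilon)+C.
$$

*Proof.* By concavity of $e^{-\ell_t}$, the loss of Algorithm 1 exceeds that of any copy by at most the logarithm of the number of cells. It therefore suffices to find one copy with constant regret.

Let $u$ be the best competitor and put $u'=u/(1+1/T)$. Concavity and positivity of $e^{-\ell_t}$ give $\ell_t(u')\le\ell_t(u)+1/T$. Consider a copy whose cell $P$ contains $u'$. This shrunken cell still satisfies (5), because $g(\cdot/(1+1/T))\in\mathcal A$ whenever $g\in\mathcal A$. We show that in every round this copy has $b\le1$ and
$$
l-\ell_t(u)\le\min\{c,\gamma^\top(w-u')\}-C_0bc+\frac{l}{2L}+\frac2T. \tag{6}
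$$

Let $q(x)=1+\gamma^\top(w-x)$. Exp-concavity gives $q(x)\ge e^{l-\ell_t(x)}>0$ on $S$. Since $q(0)=m$, we have $q/m\in\mathcal A$. Since $q(w)=1$, property (5) shows that $\sqrt q$ varies on $P$ by at most
$$
\beta:=\delta\sqrt{1+\varepsilon m}.
$$
In particular, $\beta\le1/4$ implies $b\le3\beta\le1$.

When $c=\min\{b,l\}$, convexity and nonnegativity of $\ell_t$ give
$$
l-\ell_t(u')\le\min\{l,\gamma^\top(w-u')\}=\min\{c,\gamma^\top(w-u')\}.
$$
For such rounds, (6) therefore follows from
$$
C_0bc\le\frac l{2L}+\frac1T. \tag{7}
$$

*Case 1: $\varepsilon m\le1+\rho$.* Here $\beta\le\delta\sqrt{2+\rho}\le1/4$. Together with the diameter bound, this gives $b\le C\delta\min\{1,\|\gamma\|\}$.

- If $\Lambda=L$, then $bc\le bl\le C\kappa l/L$.
- If $\Lambda=\sqrt T$, then $bc\le b^2\le C\kappa^2/T$.
- If $\Lambda=\sqrt{HL}$, then $bc\le b^2\le C\kappa^2\|\gamma\|^2/(HL)\le4C\kappa^2l/L$.

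In each situation, (7) holds for small $\kappa$.

In the remaining cases $\varepsilon m>1+\rho$, so $\beta^2\le2\delta^2\varepsilon m$. From $\varepsilon m\le1+\rho\varepsilon\|\gamma\|$ we get $\varepsilon\|\gamma\|>1$. Hence $\varepsilon\ne1/G$, and $\varepsilon$ equals one of the other two terms in (2).

*Case 2: $\varepsilon m>1+\rho$ and $\varepsilon=\Lambda^2/T$.* Here $c=b$ and $\beta^2\le2\kappa^2m/T$. The point $(1+1/T)w$ lies in $S$, and $q$ takes the value $1+(1-m)/T$ there. Thus $m\le T+1$, and $\beta\le2\kappa\le1/4$. By convexity,
$$
l-\ell_t(u)\le q(u)-1=\gamma^\top(w-u')+\frac{q(u')-m}{T}\le\gamma^\top(w-u')+\frac{2-m}{T}.
$$
Since $\gamma^\top(w-u')\le c$ and $C_0b^2\le18C_0\kappa^2m/T\le m/T$, we obtain (6).

*Case 3: $\varepsilon m>1+\rho$ and $\varepsilon\ne\Lambda^2/T$.* Now $\varepsilon=\Lambda/\sqrt{HL}$ and $\varepsilon m\le(1+\rho)\varepsilon^2\|\gamma\|^2$. Smoothness gives
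$$
\beta^2\le8(1+\rho)\kappa^2\,l/L.
$$
Also $l\le\ell_t(u')+\ln q(u')\le L+1+2\beta\le2L(1+\beta)$. Hence $\beta^2/(1+\beta)\le16(1+\rho)\kappa^2$, which forces $\beta\le1/4$ for small $\kappa$. Then $bc\le9\beta^2\le72(1+\rho)\kappa^2l/L$, and (7) holds.

Let $R$ be the regret of this copy. Summing (6) and applying Lemma 2 gives
$$
R\le C_0d+2+\frac{L+R}{2L}.
$$
Since $L\ge1$, we conclude that $R\le2C_0d+5$. □

## 4 Lower bound

The adversary runs an *experiment*, which is a binary tree of depth at most $T$. Each internal node carries two positive concave functions $p_0,p_1$ on $S$ with $p_0+p_1\le1$. Outcome $y$ at that node produces an admissible loss equal to $-\ln p_y$ plus a constant. Once a leaf is reached, all later losses are zero.

For a leaf $\omega$, let $W_u(\omega)$ be the product of the values $p_y(u)$ along its path. We call it the $u$-*weight* of the leaf. The next lemma is a form of the argument of Shtarkov [1987].

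**Lemma 3.** *Let $E_u$, for $u$ in a finite set $\mathcal U\subset S$, be disjoint sets of leaves. If $u$ has total loss at most $L$ on every leaf of $E_u$, then $\mathcal R\ge\ln\sum_uW_u(E_u)$.*

*Proof.* Take a learner with worst-case regret $R$, and let $W(\omega)$ be the product of the values $p_y(w_t)$ along the path to $\omega$. Then $\sum_\omega W(\omega)\le1$. On $E_u$ we have $W(\omega)\ge e^{-R}W_u(\omega)$. Summing over the sets $E_u$ proves the claim. □

Our experiments are built from *probes*. A probe is specified by an interval $[a,a']$ with $0\le a<1$ and $a'>a$, and by a function
$$
z=\frac{g+\eta}{6\rho},\qquad g\in\mathcal A,\quad\varepsilon\le\eta\le\rho.
$$
On $S$ we have $\varepsilon/(6\rho)\le z\le1/2$. Put $\Delta=a'-a$ and
$$
\phi_s(v)=\begin{cases}v,&v\le s,\\ s+\Delta\big(1-e^{-(v-s)/\Delta}\big),&v>s.\end{cases}
$$
The probe uses $p_1=\phi_{a'}(z)$ and $p_0=\phi_{1-a}(1-z)$, with losses
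$$
\ell^{1}=\ln\frac{\max_Sp_1}{p_1}+\frac1{H\varepsilon^2},\qquad
\ell^{0}=\ln\frac{\max_Sp_0}{p_0}+\frac1H.
$$
Each $\phi_s$ is concave, increasing and continuously differentiable. For $s,v>0$, it satisfies $0<\phi_s(v)\le v$ and $\phi_s'(v)/\phi_s(v)\le1/v$. Hence $p_0+p_1\le1$, $\|\nabla\ell^1\|\le1/\varepsilon\le G$, and $\|\nabla\ell^0\|\le1$. The added constants give smoothness, so both losses are admissible.

If $z(u)\in[a,a']$, then $p_1(u)=z(u)$ and $p_0(u)=1-z(u)$. The $u$-weights are then Bernoulli probabilities. Moreover, since $\phi_s\le s+\Delta$, for $a>0$ we have
$$
\ell^1(u)\le\frac{2\Delta}{a}+\frac1{H\varepsilon^2},\qquad \ell^0(u)\le4\Delta+\frac1H. \tag{8}
$$

The following step halves the distance to an unknown competitor at a controlled cost. Adaptive measurements near a boundary are used for a related purpose in quantum tomography [Lumbreras et al., 2024].

**Lemma 4.** *Let $x\in S$, $\eta\in[\varepsilon,\rho]$, $\sigma\in[1/\Lambda,2]$ and $\lambda\ge1$. There is an experiment of depth at most $CT\lambda/(\sigma\Lambda)$ that outputs a point $x'\in S$ with the following property. For every $u$ with $D_\eta(x,u)\le\sigma$, on a set of leaves of $u$-weight at least $1-e^{-\lambda}$,*

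1. *$D_\eta(x',u)\le\sigma/2$, and*
2. *the loss of $u$ is at most $CL\lambda/(\sigma\Lambda)$.*

*Proof.* Choose $g_1,\dots,g_d\in\mathcal A$ giving a spanner of $\{\nabla g/(g(x)+\eta):g\in\mathcal A\}$. Put
$$
z_i=\frac{g_i+\eta}{6\rho},\qquad \zeta_i=z_i(x),\qquad \alpha=\frac{\sigma}{30d},\qquad k=\frac{C_2\lambda}{\sigma^2},
$$
where $C_2$ is a large constant. For each $i$, repeat the probe with function $z_i$ and interval $[\zeta_ie^{-\sigma},\zeta_ie^\sigma]$ for $N_i=\lceil k/\zeta_i\rceil$ rounds. Let $n_i$ be the number of ones. Output any $x'\in S$ with
$$
D_\eta(x,x')\le\sigma,\qquad |z_i(x')-n_i/N_i|\le\alpha\zeta_i\quad\text{for all }i. \tag{9}
$$
If there is no such point, output $x$. The depth is $O(k/\varepsilon)$, which is $O(T\lambda/(\sigma\Lambda)^2)$ by (2).

Suppose $D_\eta(x,u)\le\sigma$. Then each $z_i(u)$ lies in its interval, so $n_i$ is binomial under the $u$-weights. By Bernstein's inequality, the event $|z_i(u)-n_i/N_i|>\alpha\zeta_i$ has weight at most $2e^{-k\alpha^2/16}\le e^{-\lambda}/d$. Thus, with weight at least $1-e^{-\lambda}$, the point $u$ itself satisfies (9).

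On this event, (4) gives
$$
|g(x')-g(u)|\le2d\alpha\,(g(x)+\eta)\qquad\text{for all }g\in\mathcal A.
$$
Both $g(x')+\eta$ and $g(u)+\eta$ are at least $e^{-2}(g(x)+\eta)$. Hence $D_\eta(x',u)\le2e^2d\alpha\le\sigma/2$.

On the same event, $n_i=O(k)$. The $i$th interval has $\Delta=O(\sigma\zeta_i)$ and $\Delta/a=O(\sigma)$. By (8) and (2), the loss of $u$ is
$$
O\Big(k\sigma+\frac{k}{H\varepsilon^2}\Big)=O\Big(\frac\lambda\sigma+\frac{L\lambda}{(\sigma\Lambda)^2}\Big).
$$
The stated bounds follow from $\Lambda\le L$ and $\sigma\Lambda\ge1$. □

We also need many candidate competitors. The next lemma is proved in the Appendix.

**Lemma 5.** *Let $\mathcal X$ be 1-separated in $(S,D_\varepsilon)$, and let $0<\delta\le1/6$. There is a $\delta$-separated set $\mathcal U\subset S$ of size at least $|\mathcal X|(120\delta)^{-d}$, each of whose points is within distance 1 of a point of $\mathcal X$.*

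**Theorem 2.** *If $L\ge\max\{1,\ln^2\Gamma\}$, then*
$$
\mathcal R\ge d\ln\Lambda+\ln M(\varepsilon)-C.
$$

*Proof.* Since $\Lambda=L$ or $\Gamma=1$, we have $\Lambda\ge\ln^2\Gamma$. If $\Lambda$ is bounded by a constant, then so is $\Gamma$. In that case $M(\varepsilon)$ is also bounded, because $D_\varepsilon(x,y)\le\Gamma\|x-y\|$, and the claim follows from $\mathcal R\ge0$. We may therefore assume that $\Lambda$ is large.

The experiment maintains a point $x$, starting at $x=0$. Every $u\in S$ has $D_\rho(0,u)\le\ln2$. We say that an application of Lemma 4 *succeeds for* $u$ if both of its conclusions hold.

*Stage 1: approaching the boundary.* Let $J=\lceil\log_2(\rho\Gamma)\rceil+1$ and $\eta_j=\max\{\rho2^{-j},\varepsilon\}$. For $j=1,\dots,J$, update $x$ by Lemma 4 with $\eta=\eta_j$, $\sigma=2$ and $\lambda=\ln(4J)$. If $D_{\eta_{j-1}}(x,u)\le1$ before the step, then $D_{\eta_j}(x,u)\le2$ by (3). A successful step then gives $D_{\eta_j}(x,u)\le1$. If all steps succeed, the stage ends with $D_\varepsilon(x,u)\le1$.

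*Stage 2: refining.* Let $I=\lfloor\log_2(\kappa'\Lambda)\rfloor$ for a small constant $\kappa'$. For $i=0,\dots,I-1$, update $x$ by Lemma 4 with $\eta=\varepsilon$, $\sigma=2^{-i}$ and $\lambda=I-i+1$. If all steps succeed, the stage ends with $D_\varepsilon(x,u)\le2^{-I}$.

Let $E_u$ be the set of leaves on which every step succeeds for $u$. Then
$$
W_u(E_u)\ge1-\tfrac14-\sum_{k\ge2}e^{-k}\ge\tfrac12.
$$
The sum of $\lambda/\sigma$ over all steps is $O(J\ln(4J)+2^I)$, and $J=O(\sqrt\Lambda)$. Choose $\kappa'$ small and then $\Lambda$ large. Lemma 4 then shows that the depth is at most $T$ and that the loss of $u$ on $E_u$ is at most $L$. We may also assume $I\ge5$.

Apply Lemma 5 with $|\mathcal X|=M(\varepsilon)$ and $\delta=3\cdot2^{-I}$. The final point $x$ is within $2^{-I}$ of at most one point of $\mathcal U$, so the sets $E_u$ for $u\in\mathcal U$ are disjoint. Lemma 3 gives $\mathcal R\ge\ln(|\mathcal U|/2)$, which is the claimed bound. □

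## 5 Balls and polytopes

### 5.1 The Euclidean ball

**Corollary 1.** *Let $S=B$ and $d\ge2$. If $L\ge\max\{1,\ln^2\Gamma\}$, then*
$$
\mathcal R=d\ln\Lambda+\frac{d-1}{2}\ln\Gamma+O(1).
$$
*The upper bound holds for every $L\ge1$.*

*Proof.* The Hilbert geometry of $B$ is the Klein model of hyperbolic space. In this model, $B/(1+\varepsilon)$ is a ball of radius $r=\frac12\ln(1+2\Gamma)$. Its packing numbers at any fixed scale are comparable to its volume, which is of order $e^{(d-1)r}$. Thus $M(\varepsilon)=\Theta(\Gamma^{(d-1)/2})$, and Theorems 1 and 2 apply. □

The table lists the three regimes in which $\Gamma>1$, assuming $L\ge\max\{1,\ln^2\Gamma\}$.

| Binding constraint | Minimax regret on the ball, up to $O(1)$ |
|---|---|
| Gradients: $\Gamma=G$ | $d\ln L+\frac{d-1}{2}\ln G$ |
| Smoothness: $\Gamma=\sqrt{H/L}$ | $\frac{3d+1}{4}\ln L+\frac{d-1}{4}\ln H$ |
| Horizon: $\Gamma=T/L^2$ | $\ln L+\frac{d-1}{2}\ln T$ |

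ONS has regret independent of $T$ when the competitor has zero loss. The next result shows that any such guarantee must grow with $\min\{G,H\}$.

**Theorem 3.** *Let $d\ge2$ and $N=\min\{T,G,H\}$. Then*
$$
\frac1{128}\Big\lfloor\frac{\log_{10}N}{5}\Big\rfloor\ \le\ \mathcal R_B(0,T,G,H)\ \le\ \frac{d-1}{2}\ln N+C.
$$

*Proof.* The upper bound follows from Corollary 1 with $L=1$.

For the lower bound, let $e_\alpha=(\cos\alpha,\sin\alpha,0,\dots,0)$ and $h_\alpha(w)=(1-e_\alpha^\top w)/2\in[0,1]$. Then $h_\alpha(e_{\alpha'})=\sin^2\frac{\alpha-\alpha'}2$, and
$$
\tfrac12(h_{\alpha+\theta}+h_{\alpha-\theta})=\sin^2\tfrac\theta2+h_\alpha\cos\theta\le\tfrac{\theta^2}{4}+h_\alpha. \tag{10}
$$
The adversary uses losses $\ell=-\ln(1-\frac12[z]_+^2)$, where $z$ is affine and at most 1 on $B$. These losses are 1-exp-concave, with $\ell\ge\frac12[z]_+^2$ and $\|\nabla\ell\|\le2[z]_+\|\nabla z\|$.

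There are $n=\lfloor\frac15\log_{10}N\rfloor$ phases, followed by zero losses. The adversary keeps an angle $\alpha$, initially 0. In phase $j$ it sets $\theta=10^{-j}$ and responds to $w_t$ as follows.

- If $h_\alpha(w_t)>\theta^2/2$, it uses $z=h_\alpha-\theta^2/3$ and stays in the phase. The learner loses at least $\theta^4/72$.
- Otherwise, (10) gives a sign $s$ with $h_{\alpha-s\theta}(w_t)\le3\theta^2/4$. The adversary uses $z=\frac78-h_{\alpha-s\theta}/\theta^2$, replaces $\alpha$ by $\alpha+s\theta$, and ends the phase. The learner loses at least $1/128$.

In both cases $\|\nabla z\|\le10^{2n}/2$. Hence $\|\nabla\ell\|\le10^{2n}\le G$ and $\|\nabla\ell\|^2\le2\cdot10^{4n}\ell\le4H\ell$.

Let $u=e_{\alpha^*}$, where $\alpha^*$ is the final angle. For the angle $\alpha$ held during a phase, $|\alpha^*-\alpha|\le10\theta/9$, so $h_\alpha(u)\le\theta^2/3$. If the phase ends with sign $s$, then $|\alpha^*-\alpha-s\theta|\le\theta/9$, so
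$$
h_{\alpha-s\theta}(u)\ge\sin^2(17\theta/18)\ge\tfrac78\theta^2.
$$
Thus $z(u)\le0$ in every round, and $u$ has zero loss.

If all phases end, the learner loses at least $n/128$. Otherwise each of the $T\ge10^{5n}$ rounds costs at least $10^{-4n}/128$, and the total is again at least $n/128$. □

### 5.2 Polytopes

On a polytope, the first stage of the lower bound can be carried out at constant cost. This removes the condition $L\ge\ln^2\Gamma$. Constants in this subsection may depend on $S$.

**Theorem 4.** *If $S$ is a polytope, there is a constant $L_0$ such that for all $L\ge L_0$,*
$$
\mathcal R=d\ln\Lambda+d\ln\ln(e\Gamma)+O(1).
$$
*The upper bound holds for every $L\ge1$.*

*Proof.* For the upper bound, triangulate $S$. Consider one simplex, with vertices $y_0,\dots,y_d$ and barycentric coordinates $\xi_0,\dots,\xi_d$. Put $\varepsilon'=\varepsilon/((d+1)(1+\rho))$. For $g\in\mathcal A$,
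$$
g(x)+\varepsilon=\sum_i(\xi_i+\varepsilon')g(y_i)+\Big(\varepsilon-\varepsilon'\sum_ig(y_i)\Big),
$$
and every term is nonnegative. So two points with the same integers $\lfloor2\ln(\xi_i+\varepsilon')\rfloor$ are within distance $1/2$. Some coordinate is at least $1/(d+1)$, so there are $O(\ln^d(e\Gamma))$ such integer vectors. Hence $M(\varepsilon)=O(\ln^d(e\Gamma))$, and Theorem 1 applies.

For the lower bound, choose faces $F_0\subset\dots\subset F_d=S$ with $\dim F_i=i$. Let $F_0=\{v_0\}$. For $i\ge1$, choose $v_i\in F_i\setminus F_{i-1}$, and choose $g_i\in\mathcal A$ whose zero set in $S$ is $F_{i-1}$. Put $z_i=(g_i+\varepsilon)/(6\rho)$.

For an integer $Q\ge2$, let $J=\lfloor\log_Q\Gamma\rfloor$. To each sequence $\mathbf j=(j_1<\dots<j_d)$ in $\{1,\dots,J\}$, associate the point
$$
x_{\mathbf j}=v_0+\sum_{k=1}^dQ^{-j_k}(v_k-v_0)\in S.
$$
We have $g_i(x_{\mathbf j})=\sum_{k\ge i}Q^{-j_k}g_i(v_k)$, with $g_i(v_i)>0$ and $\varepsilon\le Q^{-J}$. So there is a constant $A\ge1$, independent of $Q$, such that
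$$
Q^{-j_i}/A\le z_i(u)\le AQ^{-j_i}\qquad\text{whenever }D_\varepsilon(u,x_{\mathbf j})\le1. \tag{11}
$$
Fix $Q\ge eA^2$. Then (11) shows that the points $x_{\mathbf j}$ are 1-separated.

If $J<d$, then $\Gamma$ is bounded, and Theorem 2 gives the result for large $L_0$. Otherwise $\Gamma>1$, so $\Lambda=L\ge L_0$. We replace Stage 1 in the proof of Theorem 2 by the following procedure.

For each $i$, run probes with function $z_i$ until the first outcome 1. The $s$th probe uses the interval $[0,A/s]$, so $p_0=1-z_i$. If the first 1 occurs at a time $s\in(Q^{j-1},Q^j]$, record $\hat\jmath_i=j$. End the experiment if no 1 occurs within $Q^J$ probes, or if the recorded values are not an increasing sequence in $\{1,\dots,J\}$. Otherwise run Stage 2 from $x_{\hat{\mathbf j}}$.

Suppose $D_\varepsilon(u,x_{\mathbf j})\le1$ and $s\in(Q^{j_i-1},Q^{j_i}]$. By (11), $z_i(u)\le A/s$. Hence a first 1 at time $s$ has $u$-weight
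$$
z_i(u)\big(1-z_i(u)\big)^{s-1}\ge Q^{-j_i}e^{-2A}/A.
$$
There are at least $Q^{j_i}/2$ such times. Thus $\hat{\mathbf j}=\mathbf j$ has $u$-weight at least $(e^{-2A}/(2A))^d$.

On this event, the loss of $u$ during the procedure is at most
$$
d\Big(2A+\ln(2A^2Q)+\frac{2}{H\varepsilon^2}\Big)=O(L/\Lambda).
$$
The procedure has depth at most $d\Gamma\le dT/\Lambda^2$. For large $L_0$, both budgets therefore leave room for Stage 2, which succeeds with conditional weight at least $3/4$.

Finally, apply Lemma 5 to the $\binom Jd$ points $x_{\mathbf j}$, and conclude by Lemma 3 as before. This gives $\mathcal R\ge d\ln\Lambda+\ln\binom Jd-C$, and $\ln\binom Jd\ge d\ln\ln(e\Gamma)-C$. □

**Corollary 2.** *There are absolute constants $L_0$ and $C$ such that, for every convex body $S$ and every $T\ge3$,*
$$
\mathcal R_S(L_0,T,\infty,\infty)\ge\ln\ln T-C.
$$

*Proof.* Map $S$ affinely onto $[-1,1]$, and compose this map with the losses that Theorem 4 provides for the interval. □

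## 6 Conclusions and open questions

For $L\ge\max\{1,\ln^2\Gamma\}$, the gradient bound, the smoothness constant and the horizon jointly set the depth $1/\Gamma$ to which an adversary can exploit the boundary. The learner pays the metric entropy of the body down to that depth. This payment is logarithmic in $\Gamma$ on a ball of dimension at least two, and doubly logarithmic on a polytope. On every convex body, a horizon-free small-loss bound requires some assumption beyond exp-concavity.

Three questions remain open. First, we do not know the minimax regret for $L<\ln^2\Gamma$ on general bodies. On the ball, Theorem 3 gives its order at $L=0$ but not its leading constant. Second, we have not optimized the dependence of the additive constants on $d$. Third, Algorithm 1 needs known parameters and evaluates each loss in every cell. We do not know whether its regret can be matched with one gradient per round and a running time close to that of ONS.

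## Appendix

The proof of Lemma 1 uses the following theorem of Dai and Prymak [2024], which is classical for $d=1$.

**Polynomial mesh theorem.** *For every convex body $K\subset\mathbb R^d$ and integer $n\ge1$, there is a set $Y\subset K$ of at most $C_dn^d$ points such that $\max_K|f|\le2\max_Y|f|$ for all polynomials $f$ of degree at most $n$. The constant $C_d$ depends only on $d$.*

The square-root metric below is also the one underlying their proof. We derive the covering statement we need from the mesh theorem.

*Proof of Lemma 1.* Let $K$ be a convex body, let $\mathcal H$ be the set of affine maps $K\to[0,1]$, and let $0<r\le1$. Put $n=\lceil2^{d+1}/r\rceil$, and let $Y$ be a mesh for degree $dn$. We claim that every $x\in K$ has a point $y\in Y$ with
$$
\big|\sqrt{h(x)}-\sqrt{h(y)}\big|\le4dr\qquad\text{for all }h\in\mathcal H. \tag{12}
$$

Choose $h_1,\dots,h_d$ giving a spanner of $\{\nabla h/(r\sqrt{h(x)}+r^2):h\in\mathcal H\}$. Write $h_i(x)=\sin^2(\theta_i/2)$ with $\theta_i\in[0,\pi]$. Let
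$$
\Phi(\theta)=\left(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\right)^2
$$
be the normalized Fejér kernel. The function $\Phi(\theta-\theta_i)+\Phi(\theta+\theta_i)$ is an even trigonometric polynomial. It therefore equals $f_i(\sin^2(\theta/2))$ for a polynomial $f_i$ of degree less than $n$. We have $0\le f_i\le2$ on $[0,1]$, and $f_i(h_i(x))\ge1$. Subadditivity of $|\sin|$ gives, for $v\in[0,1]$,
$$
f_i(v)\le\frac{2}{(nr)^2}\qquad\text{whenever }\big|\sqrt v-\sqrt{h_i(x)}\big|\ge r.
$$

The product $f=\prod_if_i\circ h_i$ has $f(x)\ge1$, so $f(y)\ge1/2$ for some $y\in Y$. Since $2^d/(nr)^2<1/2$, this forces $|\sqrt{h_i(y)}-\sqrt{h_i(x)}|<r$ for every $i$. By (4),
$$
|h(y)-h(x)|\le2d\big(r\sqrt{h(x)}+r^2\big)\qquad\text{for all }h\in\mathcal H.
$$
If $h(x)\ge r^2$, divide by $\sqrt{h(x)}$ to obtain (12). Otherwise use $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$. This proves the claim.

For fixed $y$, the points $x\in K$ satisfying (12) form a convex body. Indeed, this set is an intersection of $K$ with closed slabs, and it contains a neighborhood of $y$ in $K$.

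Now take a maximal 1-separated set in $(S,D_\varepsilon)$. The closed unit balls around its points cover $S$, and they are convex bodies for the same reason. Subdivide each ball $K$ as above, with $r=\delta/(8ed)$. This produces at most $CM(\varepsilon)\delta^{-d}$ cells.

For $g\in\mathcal A$ and $w\in K$, the function $h=g/\big(e^2(g(w)+\varepsilon)\big)$ maps $K$ into $[0,1]$. On each cell, $\sqrt h$ varies by at most $8dr=\delta/e$. This is (5). □

*Proof of Lemma 5.* For $x\in\mathcal X$, put $x'=x/(1+\varepsilon)$ and $A_g=g(x)+\varepsilon$. Define the norm $\|v\|_x=\max_{g\in\mathcal A}|\nabla g^\top v|/A_g$. Since $g(x')=A_g/(1+\varepsilon)$,
$$
g(x')\ge A_g/2,\qquad A_g/2\le g(x')+\varepsilon\le2A_g.
$$
Consequently, if $\|v\|_x,\|v'\|_x\le1/40$, then $x'+v\in S$ and
$$
D_\varepsilon(x,x')\le\ln2,\qquad D_\varepsilon(x',x'+v)\le\tfrac1{12},\qquad D_\varepsilon(x'+v,x'+v')\ge\tfrac13\|v-v'\|_x.
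$$
By comparing volumes, a maximal $3\delta$-separated subset of this norm ball has at least $(120\delta)^{-d}$ points. Its translate by $x'$ is a $\delta$-separated cluster within distance 1 of $x$.

For distinct $x,y\in\mathcal X$, inequality (3) gives $D_\varepsilon(x',y')=D_{2\varepsilon+\varepsilon^2}(x,y)\ge1/3$. Different clusters are therefore at distance at least $1/6\ge\delta$. Let $\mathcal U$ be their union. □

**Lemma 6.** *There is an absolute constant $C_1$ with the following property. If $Z$ has a log-concave density and mean zero, then $\mathbb E\,e^{\min\{\beta,Z\}}\le1+C_1\beta^2$ for $0<\beta\le2$.*

*Proof.* Let $\sigma^2$ be the variance of $Z$. Each of the events $Z\ge0$ and $Z\le0$ has probability at least $1/e$, and the density is at most $1/\sigma$ [Lovász and Vempala, 2007, Lemmas 5.4 and 5.5]. Hence each of $Z\ge\sigma/10$ and $Z\le-\sigma/10$ has probability at least $1/4$. From $e^y\le1+y+2y^2$ for $y\le2$, we get
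$$
\mathbb E\,e^{\min\{\beta,Z\}}\le1-\mathbb E[Z-\beta]_++2\sigma^2.
$$
If $\sigma\le20\beta$, this is at most $1+800\beta^2$. If $20\beta<\sigma\le1/160$, then $\mathbb E[Z-\beta]_+\ge\sigma/80\ge2\sigma^2$, and it is at most 1.

If $\sigma>1/160$, put $\nu=(1-e^{-1/1600})/4$. The lower tail gives
$$
\mathbb E\,e^{\min\{\beta,Z\}}\le e^\beta-\nu\le1+\beta+2\beta^2-\nu\le1+\Big(2+\frac1{4\nu}\Big)\beta^2.\qquad\square
$$
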